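# Optimal Lipschitz Multicalibration and the Price of Determinism

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic predictor treats identical individuals identically, and Noarov and Roth recently showed that multicalibration can be achieved with this property at no statistical cost. We ask what happens when *similar* individuals must be treated similarly: the groups are $1$-Lipschitz on a metric space, and the predictor must be $\lambda$-Lipschitz.

Determinism then has a price, which we determine up to logarithmic factors. On every separable metric space, a deterministic $\varepsilon$-multicalibrated predictor with $\lambda=\widetilde O(\varepsilon^{-2})$ can be learned at the minimax-optimal sample size. Such a predictor exists even for the class of all Lipschitz groups. Below $\lambda=c\varepsilon^{-2}$, deterministic predictors need exponentially many samples in the dimension, even with two groups and labels given by a $1$-Lipschitz function. Randomized predictors keep the optimal rate down to $\lambda=O(1/\varepsilon)$.

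## 1 Introduction

**Multicalibration.** A predictor is $\varepsilon$-multicalibrated for a family $\mathcal G$ of group weights if, for each $g\in\mathcal G$, its $g$-weighted absolute bias summed over prediction values is at most $\varepsilon$ [HKRR18]. This is an instance of outcome indistinguishability (OI) [DKRRY21], which asks the residual $h(X)-Y$ to be nearly uncorrelated with a family of tests $a(X,h(X))$. For polynomially many groups, the minimax sample complexity is $\widetilde\Theta(\varepsilon^{-3})$ [CLNR26].

**Individual fairness.** A second standard requirement is that predictions be Lipschitz in a similarity metric $d$ [DHPRZ12]. If a group weight jumps between two nearly identical individuals, the two requirements can conflict outright. We therefore assume that the groups are themselves $1$-Lipschitz. This always holds for $d(x,x')=\max_g|g(x)-g(x')|$, under which two individuals are similar when every group weighs them similarly.

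**Randomized versus deterministic predictors.** The first sample-optimal multicalibration algorithms output randomized predictors, which may score two copies of one person differently. Noarov and Roth [NR26] removed the randomness without changing the rate. Their learner estimates the label means of contexts that recur exactly, and fixes a random seed on each cell of a lexicographic partition. Both steps are discontinuous, so individuals who differ in the last digit of one feature may receive unrelated predictions. Does derandomization remain free when "identical" is replaced by "similar"?

> *It does not. The best Lipschitz constant is of order $1/\varepsilon$ for randomized predictors and, up to logarithms, $1/\varepsilon^2$ for deterministic ones. Between these thresholds, randomization saves exponentially many samples.*

### 1.1 Our results

1. *Optimal deterministic Lipschitz multicalibration (Theorem 6.1).* Let $L=1/\varepsilon+\log|\mathcal G|$. From $O(L\log(L/\varepsilon)/\varepsilon^2)$ samples we learn a deterministic $\varepsilon$-multicalibrated predictor that is $O(\log(L/\varepsilon)/\varepsilon^2)$-Lipschitz on the whole space. The sample bound is that of [NR26], and neither bound depends on the metric space.

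2. *An exponential separation (Theorem 7.2).* The exponent $2$ cannot be lowered, even when the labels are a $1$-Lipschitz function of the context. The table gives the worst-case sample complexity for $|\mathcal G|\le\operatorname{poly}(1/\varepsilon)$ in dimension $D\ge\varepsilon^{-6}$.

   | Lipschitz constant | Randomized | Deterministic |
   |---|---|---|
   | $\lambda\le c/\varepsilon$ | at least $e^{D/30}$ | at least $e^{D/30}$ |
   | $C/\varepsilon\le\lambda\le c/\varepsilon^2$ | $O(\varepsilon^{-3})$ | at least $e^{D/30}$ |
   | $\lambda\ge C\log(1/\varepsilon)/\varepsilon^2$ | $O(\varepsilon^{-3})$ | $\widetilde O(\varepsilon^{-3})$ |

3. *Optimal robustness to distribution shift (Theorem 6.1, Corollary 3.3, Proposition 7.3).* The gap also appears when no Lipschitz constraint is imposed on the predictor. In the worst case, a predictor can stay $\varepsilon$-multicalibrated on a Wasserstein ball of radius $\widetilde\Theta(\varepsilon^3)$ if it is deterministic, and $\widetilde\Theta(\varepsilon^2)$ if it is randomized.

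4. *All Lipschitz groups at once (Theorem 8.1).* Every distribution admits a deterministic $O(\log^3(1/\varepsilon)/\varepsilon^2)$-Lipschitz predictor that passes every OI test that is $1$-Lipschitz in the context. This is an existence theorem, with no sample bound.

We do not know whether the logarithmic factors are necessary.

### 1.2 Technical overview

**An atom next to a continuum.** Put half of the mass at the point $0$, with label $0$. Spread the other half over $[0,w]$, with label $1$, where $w=\Theta(\varepsilon)$. The group $g(s)=s$ forces the predictor to tell the two halves apart. A randomized predictor can fade from a low value to a high one by mixing the two. A deterministic Lipschitz predictor must pass through the values in between, and it does so where every label is $1$. This miscalibrates mass about $1/(\lambda w)$, so $\lambda\gtrsim\varepsilon^{-2}$.

**A first attempt: cut until calibrated, then smooth.** One could repeatedly split the space along a threshold of a violated group, predict cell means, and interpolate in a buffer of width $\rho$ around each cut. The standard analysis allows $\varepsilon^{-2}$ cuts. Even if each buffer has mass only $\rho$, this calls for $\rho\approx\varepsilon^3$, and hence $\lambda\approx\varepsilon^{-3}$. We can afford about $1/\varepsilon$ cuts.

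**Our solution.** We use the cuts only to make the space resemble one with atoms. After $\widetilde O(1/\varepsilon)$ random threshold cuts, almost all the mass lies in cells of two kinds.

- On an *approximate atom*, the groups are nearly constant on average. We treat such a cell as one context and apply [NR26].
- A *light* cell has tiny mass. There we fix the seed of a randomized predictor, built so that each seed adds only a few more random cuts.

For the class of all Lipschitz groups, small mass is no longer enough, because a test can depend on all the seeds. We instead arrange for each point to be close to many different cells. König's theorem supplies the required dichotomy: a cut can be moved away from all the mass except for points that can be matched across it.

### 1.3 Additional related work

**Deterministic multicalibration.** We use the OI theorem of [NR26] as a black box. We also borrow its rounding with one seed per cell, an idea that goes back to purification [DWW51]. Okoroafor [Oko26] carries that derandomization over to VC classes with an ERM oracle. Lu, Noarov and Roth [LNR26] prove a polynomial gap, $\varepsilon^{-8/3}$ against $\varepsilon^{-5/2}$, between deterministic and randomized predictors for calibrated multiaccuracy. These results do not bound the Lipschitz constant of the predictor. Smooth and low-degree multicalibration [GKSZ22] restrict how tests depend on the *prediction*, and our lower bounds already hold for such tests. Quadratic losses from randomly shifted bins also appear in the study of distance to calibration [BGHN23].

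**Metric-fair derandomization.** Cotter, Gupta and Narasimhan [CGN19] derandomize binary classifiers by pairwise independent hashing. Closest in aim to our work, Wu, Chen and Liu [WCL22] combine this with locality-sensitive hashing. Their fairness guarantee holds in expectation or for most pairs, it requires a hashable metric, and their variance bound scales with the mass of the heaviest bucket. Ours holds for every pair, in any metric, and handles heavy cells.

**Techniques.** Our randomized predictor modifies the sign-change forecaster of [Fos99, GJNPR22]. Exponentially distributed cut widths are from [Bar96], and the use of random partitions to build Lipschitz functions is from [LN05].

## 2 Setting and definitions

### 2.1 Tests, errors, and Lipschitz predictors

Let $(\mathcal X,d)$ be a separable pseudometric space. Let $P$ be a Borel distribution on $\mathcal X\times[0,1]$, with marginal $P_X$ and conditional label mean $\mu$. A randomized predictor $Q$ draws its prediction $V\in[0,1]$ from $Q_X$. It is *$\lambda$-Lipschitz* if any $Q_x$ and $Q_{x'}$ can be coupled so that $\mathbb E|V-V'|\le\lambda d(x,x')$. For a deterministic predictor this is the usual condition.

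A *group* is a $1$-Lipschitz function $g:\mathcal X\to[-1,1]$. A *Lipschitz test* is a measurable function $a(x,v)$ such that $a(\cdot,v)$ is a group for every $v\in[0,1]$. For $U\subseteq\mathcal X$, define
$$
\operatorname{Res}^U_P(Q;a)=\mathbb E\big[\mathbf 1\{X\in U\}\,a(X,V)(V-Y)\big],\qquad
\operatorname{OIErr}_P(Q;\mathcal A)=\sup_{a\in\mathcal A}|\operatorname{Res}_P(Q;a)|,
$$
where an omitted superscript means $U=\mathcal X$.

For a family $\Sigma$ of measurable functions $[0,1]\to[-1,1]$, let $\mathcal G\otimes\Sigma$ consist of the tests $g(x)\sigma(v)$. The *multicalibration error* $\operatorname{MC}_P(Q;\mathcal G)$ is the OI error for $\mathcal G\otimes\Sigma$ when $\Sigma$ contains all such functions. If $Q$ takes values in a finite set, the sign patterns on that set suffice, and we recover the ECE definition used in [NR26].

We measure distribution shift by $\mathsf W(P,P')=\inf\mathbb E[d(X,X')+|Y-Y'|]$, with the infimum taken over couplings.

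### 2.2 Comparison trees

**Definition 2.1.** A *comparison tree* is a finite binary tree with a $1$-Lipschitz function $f:\mathcal X\to\mathbb R$ at each internal node and a value in $[0,1]$ at each leaf. A context $x$ goes right if $f(x)\ge0$ and left otherwise. Its prediction $u(x)$ is the value at its leaf. Its *margin* $m(x)$ is the least $|f(x)|$ along its path. A random tree is *$\kappa$-padded* if $\Pr[m(x)\le t]\le\kappa t$ for all $x$ and all $t\ge0$.

**Lemma 2.2 (Softening a tree).** Given a comparison tree and $\rho>0$, let $h(x)=u(x)\min\{1,m(x)/\rho\}$. Then $h$ is $(1/\rho)$-Lipschitz. For all $P,P'$ and every Lipschitz test $a$,
$$
|\operatorname{Res}_{P'}(h;a)-\operatorname{Res}_P(u;a)|\le 2P_X(m\le2\rho)+(1+2/\rho)\,\mathsf W(P,P').
$$

*Proof.* If $x$ and $x'$ reach the same leaf, then $|m(x)-m(x')|\le d(x,x')$. Otherwise, at the node where they part,
$$
m(x)+m(x')\le|f(x)-f(x')|\le d(x,x'),
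$$
so $h(x)$ and $h(x')$ both lie in $[0,d(x,x')/\rho]$. The Lipschitz bound follows in both cases.

The same two cases show that $h(x')=u(x)$ whenever $m(x)>2\rho$ and $d(x,x')\le\rho$. Under any coupling, this condition fails with probability at most $P_X(m\le2\rho)+\mathbb E\,d(X,X')/\rho$. When it fails, the two integrands differ by at most $2$. When it holds, they differ by at most $d(X,X')+|Y-Y'|$. ∎

In all upper bounds, $\varepsilon\in(0,1/10)$, $\alpha=2^{-b}$ is the largest power of two not exceeding $\varepsilon/100$, and $\Lambda=\{0,\alpha,2\alpha,\dots,1\}$.

## 3 Learning a stable randomized predictor

Online multicalibration algorithms answer a mixture of tests $c$ by predicting at a sign change of $c(x,\cdot)$. We need to select the sign change in a way that is stable in $x$. Let $\bar c$ agree with $c$, except that $\bar c(x,0)=-1$ and $\bar c(x,1)=1$.

**Algorithm 1. Bisection with random thresholds.** The seed $\omega$ consists of independent $\theta_1,\dots,\theta_b$ uniform on $[-\alpha,\alpha]$ and $\zeta$ uniform on $[0,1]$.

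1. Set $v_-=0$ and $v_+=1$.
2. For $j=1,\dots,b$, let $v=(v_-+v_+)/2$. If $\bar c(x,v)-\theta_j\ge0$, set $v_+=v$. Otherwise set $v_-=v$.
3. Let $A=2\alpha-\bar c(x,v_-)$ and $B=2\alpha+\bar c(x,v_+)$. Output $v_+$ if $(1-\zeta)A-\zeta B\ge0$, and $v_-$ otherwise.

For a Lipschitz test $c$, each seed defines a comparison tree $u_{c,\omega}$ with values in $\Lambda$.

**Lemma 3.1.** For every Lipschitz test $c$:

1. $\mathbb E_\omega[c(x,V)(V-y)]\le3\alpha$ for all $x$ and all $y\in[0,1]$, where $V=u_{c,\omega}(x)$;
2. the tree $u_{c,\omega}$ is $(b+1)/\alpha$-padded;
3. $\mathbb E_\omega|u_{c,\omega}(x)-u_{c,\omega}(x')|\le(2/\alpha)\,d(x,x')$.

*Proof.* Replacing $c$ by $\bar c$ can only increase $c(x,v)(v-y)$. The search maintains $\bar c(x,v_-)\le\alpha$ and $\bar c(x,v_+)\ge-\alpha$, so $A,B\ge\alpha$. Given the thresholds, the output is $v_+$ with probability $A/(A+B)$. Hence
$$
\mathbb E_\zeta\,\bar c(x,V)=\frac{A(B-2\alpha)+B(2\alpha-A)}{A+B}=2\alpha\,\frac{B-A}{A+B}\in[-2\alpha,2\alpha].
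$$
Writing $V-y=(v_--y)+(V-v_-)$, with $0\le V-v_-\le\alpha$, proves (1).

Given the earlier coins, each of the $b+1$ compared quantities is uniform on an interval of length at least $2\alpha$. This proves (2).

Let $t=d(x,x')$. The two paths first part at step $j\le b$ with probability at most $t/(2\alpha)$, and the outputs then differ by at most $2^{1-j}$. They part at the last comparison with probability at most $t/\alpha$, and the outputs then differ by $\alpha$. Summing proves (3). ∎

**Theorem 3.2.** Let $\mathcal A$ be a finite family of Lipschitz tests, let $U\subseteq\mathcal X$ be a given measurable set, and let $T\ge8\log(200|\mathcal A|)/\alpha^2$. From $T$ samples one can compute Lipschitz tests $c_1,\dots,c_T$ with the following property. Let $Q$ predict $u_{c_t,\omega}(x)$ for a uniform $t\in[T]$ and a fresh seed $\omega$. Then $Q$ is $(2/\alpha)$-Lipschitz, and with probability at least $0.99$,
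$$
|\operatorname{Res}^U_P(Q;a)|\le4\alpha\qquad\text{for all }a\in\mathcal A.
$$

This follows from Lemma 3.1 by the usual online-to-batch argument, given in Appendix A.

**Corollary 3.3.** From $O(\log(2|\mathcal A|)/\varepsilon^2)$ samples one can learn a randomized $O(1/\varepsilon)$-Lipschitz predictor $Q$ with the following guarantee. With probability at least $0.99$, $\operatorname{OIErr}_{P'}(Q;\mathcal A)\le\varepsilon$ for all $P'$ with $\mathsf W(P,P')\le c\varepsilon^2/\log(1/\varepsilon)$. For multicalibration, $O((1/\varepsilon+\log|\mathcal G|)/\varepsilon^2)$ samples suffice.

*Proof.* Take $U=\mathcal X$. Under a common $(t,\omega)$, the predictions at $x$ and $x'$ differ only if $m(x)\le d(x,x')$. This has probability at most $(b+1)d(x,x')/\alpha$. So passing from $P$ to $P'$ changes each residual by at most $(1+2(b+1)/\alpha)\,\mathsf W(P,P')$. For multicalibration, take $\mathcal A=\mathcal G\otimes\{\pm1\}^\Lambda$, with sign patterns extended by zero off the grid. ∎

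The proof also shows that $Q$ is $\widetilde O(1/\varepsilon)$-Lipschitz in total variation.

## 4 Learning approximate atoms

Fix finite families $\mathcal G$ and $\Sigma$. For a large universal constant $C_0$, set
$$
L=\log(200|\mathcal G||\Sigma|),\qquad J=\log(L/\alpha),\qquad p_0=\alpha^2/L,
$$
$$
n_0=\Big\lceil\frac{C_0LJ}{\alpha^2}\Big\rceil,\qquad R=\Big\lceil\frac{100\log(1+n_0)}{\alpha}\Big\rceil,\qquad n_1=\Big\lceil\frac{3((R+1)L+5)}{\alpha}\Big\rceil .
$$
Thus $R=O(J/\alpha)$ and $n_1=O(LJ/\alpha^2)$.

Draw *anchors* $Z_1,\dots,Z_{n_0}$ from $P_X$. For a partition $\Pi$, let $\Pi(x)$ be the cell of $x$, and let $N_\Pi(x)$ be the number of anchors in that cell. We measure how much $g$ varies within cells by
$$
F_\Pi(g;x)=\frac{1}{2(1+N_\Pi(x))}\sum_{i:\,Z_i\in\Pi(x)}|g(x)-g(Z_i)|\in[0,1],\qquad F_\Pi(g)=\mathbb E_XF_\Pi(g;X).
$$

**Algorithm 2. Random threshold cuts.**

1. Draw $n_1$ validation contexts, and independent $\tau_1,\dots,\tau_R$ uniform on $[-1,1]$. Set $\Pi_0=\{\mathcal X\}$.
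2. For $j=1,\dots,R$, let $g_j$ be the first group for which the validation mean of $F_{\Pi_{j-1}}(g_j;\cdot)$ exceeds $2\alpha$. If there is none, stop. Otherwise form $\Pi_j$ by splitting every cell according to whether $g_j(x)\ge\tau_j$.

Let $\Pi$ be the last partition formed. Its cells are named by strings in $\{0,1\}^R$. Call a cell *occupied* if it contains an anchor, and *empty* otherwise. For an occupied cell $C$, let $\widehat g(C)$ be the mean of $g$ over its anchors.

**Proposition 4.1.** The tree defining $\Pi$ is $R$-padded. With probability at least $0.97$, both of the following hold:

1. $\mathbb E_X\big[\mathbf 1\{\Pi(X)\text{ is occupied}\}\,|g(X)-\widehat g(\Pi(X))|\big]\le16\alpha$ for every $g\in\mathcal G$;
2. the empty cells of mass greater than $p_0$ have total mass at most $\alpha$.

*Proof.* Each $\tau_j$ is independent of $g_j$, so $|g_j(x)-\tau_j|\le t$ with probability at most $t$. This gives the padding.

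Appendix B shows that (2) holds with probability at least $0.99$. It also shows that, with probability at least $0.99$, the validation step is reliable: every cut has $F_{\Pi_{j-1}}(g_j)>\alpha$, and if the algorithm stops early then $F_\Pi(g)\le4\alpha$ for all $g$.

To bound the number of cuts, consider the potential
$$
\Phi(\Pi)=\mathbb E_X\log(1+N_\Pi(X))\in[0,\log(1+n_0)].
$$
Condition on both samples and on $\tau_1,\dots,\tau_{j-1}$. The $j$th cut separates $x$ from $Z_i$ with probability $|g_j(x)-g_j(Z_i)|/2$. Losing $k$ of $N$ anchors lowers $\log(1+N)$ by at least $k/(1+N)$. Therefore
$$
\mathbb E_{\tau_j}\big[\Phi(\Pi_{j-1})-\Phi(\Pi_j)\big]\ge F_{\Pi_{j-1}}(g_j).
$$
So the sum of $F_{\Pi_{j-1}}(g_j)$ over all cuts made has expectation at most $\log(1+n_0)$. By Markov's inequality, it exceeds $R\alpha$ with probability at most $0.01$.

Outside these failure events the algorithm stops early. On occupied cells, $|g(x)-\widehat g(\Pi(x))|\le4F_\Pi(g;x)$, which gives (1). ∎

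## 5 Predicting on the cells

In this section we condition on the anchors and on $\Pi$, and assume both conclusions of Proposition 4.1. All further samples are fresh. For the occupied cells we use the following result.

**Theorem 5.1 ([NR26, Theorem 8.2]).** Let $\mathcal X'\subseteq[0,1]^k$, let $\mathcal A'$ be a finite family of functions $\mathcal X'\times[0,1]\to[-1,1]$, and let $L'=\log(2|\mathcal A'|+2)$. There is a learner that uses $O(L'\log(L'/\alpha)/\alpha^2)$ samples and, with probability at least $2/3$, outputs a deterministic predictor with OI error at most $\alpha$ on $\mathcal A'$. Its values lie in a grid $\Lambda'$ of size $O(1/\alpha)$ that depends only on $\alpha$.

Running this learner five times and selecting on $O(L'/\alpha^2)$ held-out examples gives error $2\alpha$ with probability at least $0.99$.

**Lemma 5.2 (Occupied cells).** Let $O$ be the union of the occupied cells. From $O(LJ/\alpha^2)$ samples we can assign a constant value $u\in\Lambda'$ to each occupied cell so that, with probability at least $0.99$,
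$$
|\operatorname{Res}^O_P(u;a)|\le18\alpha\qquad\text{for all }a\in\mathcal G\otimes\Sigma.
$$

*Proof.* Apply Theorem 5.1 to the pairs $(\Pi(X),Y)$, with the tests $(C,v)\mapsto\widehat g(C)\sigma(v)$ on occupied cells and $0$ on empty cells. Replacing $\widehat g(\Pi(X))$ by $g(X)$ costs at most $16\alpha$, by Proposition 4.1(1). ∎

Let $U$ be the union of the empty cells. Learn $Q$ from Theorem 3.2 with this $U$ and with $\mathcal A=\mathcal G\otimes\Sigma$. Hash the cell names, uniformly and pairwise independently, into $2^{\lceil\log_2(1/p_0)\rceil}$ buckets. Each bucket draws an independent pair $(t,\omega)$, and we set $u=u_{c_t,\omega}$ on its empty cells.

**Lemma 5.3 (Empty cells).** With probability at least $0.97$,
$$
|\operatorname{Res}^U_P(u;a)|\le26\alpha\qquad\text{for all }a\in\mathcal G\otimes\Sigma.
$$

*Proof.* With probability at least $0.99$, the residuals of $Q$ on $U$ are at most $4\alpha$ in absolute value. On the empty cells of mass greater than $p_0$, the residuals of $u$ and $Q$ differ by at most $2\alpha$ in total, by Proposition 4.1(2).

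Let $q_i$ be the total mass of the remaining empty cells in bucket $i$. Pairwise independence gives $\mathbb E\sum_iq_i^2\le2p_0$, so $\sum_iq_i^2\le200p_0$ with probability at least $0.99$. Fix such a hash and a test $a$. On these cells, the residual of $u$ is a sum of independent terms in $[-q_i,q_i]$, and its mean is the residual of $Q$. By Hoeffding's inequality, it deviates from its mean by more than $20\alpha$ with probability at most $2e^{-\alpha^2/p_0}=2e^{-L}$. A union bound over the tests costs $0.01$. ∎

## 6 Putting the deterministic learner together

**Theorem 6.1 (Deterministic Lipschitz predictors at the optimal rate).** Let $\mathcal G$ and $\Sigma$ be finite, and let $L=\log(200|\mathcal G||\Sigma|)$. There is a learner that uses $O(L\log(L/\varepsilon)/\varepsilon^2)$ samples and always outputs a deterministic $h:\mathcal X\to[0,1]$ with Lipschitz constant
$$
O\big(\log(L/\varepsilon)/\varepsilon^2\big).
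$$
With probability at least $2/3$, we have $\operatorname{OIErr}_{P'}(h;\mathcal G\otimes\Sigma)\le\varepsilon$ simultaneously for $P'=P$ and for all $P'$ with $\mathsf W(P,P')\le c\varepsilon^3/\log(L/\varepsilon)$.

The same statement holds for $\operatorname{MC}_{P'}(h;\mathcal G)$, with $L=1/\varepsilon+\log|\mathcal G|$. All constants are universal.

*Proof.* Sections 4 and 5 define a comparison tree $u$: it makes the cuts of Algorithm 2, and then runs Algorithm 1 on empty cells. With probability at least $0.93$, its OI error on $\mathcal G\otimes\Sigma$ is at most $44\alpha$.

The seeds $\omega$ are independent of everything else, so the tree is $\kappa$-padded with
$$
\kappa=R+(b+1)/\alpha=O(J/\alpha).
$$
Let $\rho=\alpha/\kappa$, and output the softened predictor $h$ of Lemma 2.2. Its Lipschitz constant is at most $\kappa/\alpha=O(J/\alpha^2)$.

The expectation of $P_X(m\le2\rho)$ is at most $2\alpha$, so this mass is at most $20\alpha$ with probability at least $0.9$. On both events, Lemma 2.2 bounds the error of $h$ by $44\alpha+40\alpha+3\alpha\le\varepsilon$ whenever $\mathsf W(P,P')\le\alpha\rho$. Each stage uses $O(LJ/\alpha^2)$ samples.

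For multicalibration, let $\Sigma$ be the sign patterns on $\Lambda\cup\Lambda'$, extended by zero. Then $\log|\Sigma|=O(1/\varepsilon)$. Since $u$ takes values in $\Lambda\cup\Lambda'$, we get $\operatorname{MC}_P(u;\mathcal G)\le44\alpha$. Lemma 2.2 applies to $g(x)\sigma(v)$ for every measurable $\sigma$, so the bound transfers to $h$ as before. ∎

**Remark 6.2 (Steep slopes are rare).** Let $t=d(x,x')$. Then $h(x)\ne h(x')$ requires $m(x)\le\rho+t$. Averaging over the training randomness gives
$$
\mathbb E|h(x)-h(x')|\le\kappa(\rho+t)\min\{1,t/\rho\}\le2\kappa t .
$$
So in the expected sense of [WCL22], the same predictor is $\widetilde O(1/\varepsilon)$-Lipschitz.

## 7 Lower bounds

Let $\varepsilon\le1/800$ and $w=800\varepsilon$, and let $S$ be uniform on $[0,w]$. Let $P_0$ be the equal mixture of the point $(0,0)$ and the law of $(S,1)$. We use only the four tests
$$
\mathcal A_0=\{1,\ s,\ v,\ v^2\},
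$$
where $s$ is the context. Multicalibration for the two groups $1$ and $s$ controls all four. We say that a predictor *passes* a test if its residual under $P_0$ is at most $2\varepsilon$ in absolute value.

**Lemma 7.1.** Let $f:[0,1]\to[0,1]$ be a deterministic predictor.

1. If $f$ passes the tests $1$ and $s$, then $\mathbb Ef(S)\ge0.9$ and $f(0)\le0.2$. If $f$ is also $\lambda$-Lipschitz, then $\lambda>1/(1200\varepsilon)$.
2. If $f$ passes all four tests, then $\mathbb E[(f(S)-f(0))^2(1-f(S))]\le6\varepsilon$. If $f$ is also $\lambda$-Lipschitz, then $\lambda>10^{-6}\varepsilon^{-2}$.

*Proof.* Let $q=\mathbb E[1-f(S)]$. Among $[0,1]$-valued functions of $S$ with mean $q$, the indicator of $[0,qw]$ has the least inner product with $S$. So the test $s$ gives
$$
\frac{wq^2}{4}\le\frac12\,\mathbb E[S(1-f(S))]\le2\varepsilon,
$$
that is, $q\le0.1$. The test $1$ gives $f(0)\le q+4\varepsilon\le0.2$. Thus $f$ rises by at least $0.7$ on $[0,w]$, which proves (1).

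The polynomial $(v-f(0))^2$ vanishes at the atom's prediction, and the absolute values of its coefficients sum to at most $1.44$. Its residual is therefore at most $2.88\varepsilon$ in absolute value, which gives the first claim of (2). If $f$ is $\lambda$-Lipschitz, it takes values in $[0.5,0.8]$ on a subset of $[0,w]$ of length at least $0.3/\lambda$. The integrand is at least $0.018$ there. Hence $0.0054/(\lambda w)\le6\varepsilon$, which proves the second claim. ∎

In this example no good Lipschitz predictor exists. We now hide it in high dimension, so that a perfect $1$-Lipschitz predictor exists but cannot be learned. Give $\mathcal X_D=[0,1]\times\{0,1\}^D$ the metric
$$
d\big((s,z),(s',z')\big)=|s-s'|+\tfrac4D\|z-z'\|_1 .
$$
Let $\mathcal P_D$ be the class of distributions under which $Y=\mu(X)$ almost surely, for some $1$-Lipschitz $\mu:\mathcal X_D\to[0,1]$.

**Theorem 7.2 (Exponential separation).** Let $D\ge\varepsilon^{-6}$. Suppose that, for every $P\in\mathcal P_D$, a learner outputs with probability at least $2/3$ a $\lambda$-Lipschitz predictor with OI error at most $\varepsilon$ on $\mathcal A_0$. Then it uses more than $e^{D/30}$ samples in each of the following cases:

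- (a) its predictors are deterministic and $\lambda\le10^{-6}\varepsilon^{-2}$;
- (b) its predictors may be randomized and $\lambda\le1/(1200\varepsilon)$.

*Proof.* In case (b), replace the predictor by its mean function, and keep only the tests $1$ and $s$. The mean function is $\lambda$-Lipschitz and has the same residuals on these tests. So in both cases we may assume the output is a function $h$.

Let $P_\infty$ be $P_0$ with an independent uniform string $z$ appended. We claim that no $\lambda$-Lipschitz $h$ has error at most $3\varepsilon/2$ under $P_\infty$. Given such an $h$, let $f(s)=\mathbb E_zh(s,z)$, which is $\lambda$-Lipschitz. Flipping one bit changes $h$ by at most $4\lambda/D$, so the Efron–Stein inequality gives
$$
\mathbb E_z|h(s,z)-f(s)|\le2\lambda/\sqrt D\le\varepsilon/6 .
$$
For each $a\in\mathcal A_0$, the map $v\mapsto a(x,v)(v-y)$ is $3$-Lipschitz. Hence $f$ passes the tests, contradicting Lemma 7.1.

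Now draw $M=\lceil e^{D/20}\rceil$ independent examples $(X_i,Y_i)$ from $P_\infty$, and let $P$ be their empirical distribution. Two uniform strings are within Hamming distance $D/4$ with probability at most $e^{-D/8}$. So with probability at least $0.99$, the contexts are at mutual distance at least $1$. In that case $P\in\mathcal P_D$, as witnessed by
$$
\mu(x)=\min\big\{1,\ \operatorname{dist}(x,\{X_i:Y_i=0\})\big\}.
$$

Suppose the learner draws $n\le e^{D/30}$ samples from $P$. Condition on their indices, their values and the learner's coins. Then $h$ is fixed, and the unseen examples are still independent draws from $P_\infty$. For each test,
$$
\mathbb E\,|\operatorname{Res}_P(h;a)-\operatorname{Res}_{P_\infty}(h;a)|\le 2n/M+M^{-1/2}\le3e^{-D/60}.
$$
By Markov's inequality, all these differences are at most $\varepsilon/2$ with probability at least $0.99$. By the claim, the learner therefore succeeds with probability at most $0.01$. But the hypothesis gives success probability at least $0.99\cdot2/3$. ∎

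**Proposition 7.3 (Limits of robustness).** Suppose a predictor on $[0,1]$ has OI error at most $\varepsilon$ on $\mathcal A_0$ under every $P'$ with $\mathsf W(P_0,P')\le\eta$. Then $\eta=O(\varepsilon^2)$. If the predictor is deterministic, then $\eta=O(\varepsilon^3)$.

*Proof.* Let $f$ be the predictor's mean function. It suffices to find a cheap shift that changes the residual of the test $1$ by more than $2\varepsilon$. By Lemma 7.1, $f(0)\le0.2$ and $f(s^*)\ge0.9$ for some $s^*\in[0,w]$. Moving mass $3\varepsilon$ from the atom to $s^*$, with its label unchanged, is such a shift. It costs at most $3\varepsilon w$.

For a deterministic $f$, divide $[0,w]$ into $k=\lfloor1/(600\varepsilon)\rfloor$ equal intervals. Call an interval *high* if the average of $f$ on it is at least $0.6$. Some interval is high; let $I$ be the first.

If $f>0.4$ throughout an interval, then Lemma 7.1(2) bounds the average of $1-f$ there by $6\varepsilon k/0.04\le1/4$, so the interval is high. Consequently there is a point $s^*$ with $f(s^*)\le0.4$ in the interval preceding $I$, or at $0$ if there is no such interval. Move the label-$1$ mass of $I$ to $s^*$. The residual changes by at least $0.1/k>2\varepsilon$, and the cost is at most $w/k^2=O(\varepsilon^3)$. ∎

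## 8 All Lipschitz tests at once

**Theorem 8.1.** For every distribution $P$ there is a deterministic predictor $h$ with Lipschitz constant $O(\log^3(1/\varepsilon)/\varepsilon^2)$ such that $|\operatorname{Res}_P(h;a)|\le\varepsilon$ for every Lipschitz test $a$.

By Lemma 7.1, this is optimal up to the logarithmic factor. Set
$$
H=3b,\qquad\delta=\frac\alpha H,\qquad\beta=\frac{\delta}{2\log(100/\alpha^2)},\qquad\kappa=\frac{6H}{\beta}+\frac{b+1}{\alpha},\qquad\rho=\frac\alpha\kappa .
$$
Then $1/\rho=O(b^3/\alpha^2)$.

Replacing $d$ by $\min\{d,2\}$ leaves the class of tests unchanged and only strengthens the conclusion. For this bounded metric, some finitely supported distribution lies within $\mathsf W$-distance $\alpha\rho$ of $P$. By Lemma 2.2, it is therefore enough to treat a **finitely supported** $P$, and to find a comparison tree with
$$
|\operatorname{Res}_P(u;a)|\le40\alpha\ \text{ for every Lipschitz test }a,\qquad P_X(m\le2\rho)\le20\alpha. \tag{1}
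$$
Write $\mathcal X_0$ for the support of $P_X$, and $p_x$ for the mass of $x\in\mathcal X_0$.

### 8.1 Cuts with a matchable boundary

**Lemma 8.2.** Let $C\subseteq\mathcal X_0$, let $g$ be a group, and let $\theta\in\mathbb R$. There are a set $K\subseteq C$ and a $1$-Lipschitz function $f$ on $\mathcal X$ such that:

1. $|g(x)-\theta|\le\delta$ for all $x\in K$;
2. on $C\setminus K$, we have $f=\delta/2$ where $g\ge\theta$, and $f=-\delta/2$ where $g<\theta$;
3. for every $S\subseteq K$, some Markov kernel $\Gamma$ on $C$ preserves the masses $p_x$ and satisfies
$$
\Gamma(x,S)\le\tfrac12\ \text{ for all }x\in C,\qquad\sum_{x,x'}p_x\Gamma(x,x')\,d(x,x')\le\delta\,P_X(S).
$$

*Proof.* Let $C^+=C\cap\{g\ge\theta\}$ and $C^-=C\setminus C^+$. Join $x\in C^+$ to $x'\in C^-$ when $d(x,x')\le\delta$. Let $K$ be a vertex cover of minimum mass. Let $\varphi$ be a maximum fractional matching, with capacity $p_x$ at each vertex $x$. By the weighted König theorem, the two optima are equal. Complementary slackness then shows that $\varphi$ saturates every vertex of $K$, and that each edge used by $\varphi$ has exactly one endpoint in $K$.

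In particular, every point of $K$ has a neighbor on the other side, which gives (1). No edge joins $C^+\setminus K$ to $C^-\setminus K$, so (2) holds for
$$
f(x)=\min\{\delta,\operatorname{dist}(x,C^-\setminus K)\}-\delta/2 .
$$

For (3), keep only the edges that meet $S$. Move from $x$ to $x'$ with probability $\varphi(x,x')/(2p_x)$, and otherwise stay. This kernel is reversible. A point of $S$ leaves $S$ with probability exactly $1/2$, and any other point moves with probability at most $1/2$. The total mass that moves is $P_X(S)$, and it moves by at most $\delta$. ∎

### 8.2 Building the cells

For a cell $C$ of positive mass, let $\mu_C=\mathbb E[Y\mid X\in C]$ and
$$
e(C)=\max_g\mathbb E\big[\mathbf 1_C(X)\,g(X)(Y-\mu_C)\big].
$$
The maximum is over all groups. It is attained because $\mathcal X_0$ is finite, and we let $g_C$ be a maximizer.

For $\theta$ uniform on $[-1,1]$, we have $\mathbb E_\theta\operatorname{sgn}(g_C(x)-\theta)=g_C(x)$ and $\Pr_\theta[|g_C(x)-\theta|\le\delta]\le\delta$, where $\operatorname{sgn}0=1$. So we can fix $\theta_C$ with
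$$
\mathbb E\Big[\mathbf 1_C(X)\Big(\operatorname{sgn}(g_C(X)-\theta_C)(Y-\mu_C)-2\cdot\mathbf 1\{|g_C(X)-\theta_C|\le\delta\}\Big)\Big]\ge e(C)-2\delta P_X(C). \tag{2}
$$
Let $K_C$ and $f_C$ be given by Lemma 8.2 for $C\cap\mathcal X_0$, $g_C$ and $\theta_C$.

**Algorithm 3. Cutting out slabs.** Each cell carries a counter. A cell is *frozen* if its counter equals $H$. It is *active* if it has positive mass and is not frozen. Start with the single cell $\mathcal X$, with counter $0$, and repeat the following at most $\alpha^{-2}$ times.

1. If $\sum_{C\text{ active}}e(C)\le3\alpha$, stop.
2. Draw a fresh exponential random variable $r$ with mean $\beta$.
3. Split each active $C$ into its parts $\{f_C\ge r\}$, $\{f_C<-r\}$, and the *slab* $\{-r\le f_C<r\}$. All three inherit the counter of $C$, and the slab's counter then increases by one.

**Lemma 8.3.** The resulting tree is $(6H/\beta)$-padded. With probability at least $0.99$, the final partition satisfies:

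1. $\sum_{C\text{ active}}e(C)\le3\alpha$;
2. there is a coupling $(X_0,X_*)$ of $P_X$ with itself such that $\mathbb E\,d(X_0,X_*)\le\alpha$, and $\Pr[X_*\in C\mid X_0=x]\le\alpha^3$ for every $x\in\mathcal X_0$ and every frozen cell $C$.

*Proof.* Fix $x$ and $t\le\beta$; the padding bound is trivial for larger $t$. Condition on the history before a round that splits the cell $C$ of $x$, and let $z=|f_C(x)|$. The new comparisons have margin at least $|z-r|$, and
$$
\Pr[|z-r|\le t]\le\frac{2t}{\beta}\,e^{-(z-t)/\beta}\le\frac{6t}{\beta}\,\Pr[r>z].
$$
If $r>z$, then $x$ falls in the slab, which happens at most $H$ times in total. Summing over the rounds gives $\Pr[m(x)\le t]\le6Ht/\beta$.

With probability at least $0.99$, every $r$ drawn is less than $\delta/2$. Assume this from now on. By Lemma 8.2(2), the support points in the slab of $C$ then lie in $K_C$.

Fix a round. Let $\chi$ equal $1$, $-1$ and $0$ on the three parts of each split cell, in the order listed, and $0$ elsewhere. On the support points of $C$ outside $K_C$, we have $\chi=\operatorname{sgn}(g_C-\theta_C)$. Let $\mu_{\rm old}$ and $\mu_{\rm new}$ be the cell means before and after the round. By (2) and Lemma 8.2(1),
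$$
\mathbb E[\chi(\mu_{\rm new}-\mu_{\rm old})]=\mathbb E[\chi(Y-\mu_{\rm old})]>3\alpha-2\delta\ge\alpha .
$$
Hence $\mathbb E\mu_{\rm new}^2-\mathbb E\mu_{\rm old}^2=\mathbb E(\mu_{\rm new}-\mu_{\rm old})^2>\alpha^2$. This cannot happen $\alpha^{-2}$ times, so the algorithm stops at Step 1. This proves the first claim.

For the second, draw $X_0\sim P_X$ and move it once for each round, in order. On a cell split in that round, use the kernel of Lemma 8.2(3), with $S$ the support points of its slab. On other cells, stay. Let $X_*$ be the final position. Every step preserves $P_X$. Each point lies in at most $H$ slabs, so the slab masses sum to at most $H$, and $\mathbb E\,d(X_0,X_*)\le\delta H=\alpha$.

Moves after round $j$ stay within the cells created in round $j$. A frozen cell $C$ is contained in $H$ slabs, created in distinct rounds. To end in $C$, the point must land in each of these slabs in the round that created it. Each landing has conditional probability at most $1/2$, so $\Pr[X_*\in C\mid X_0=x]\le2^{-H}=\alpha^3$. ∎

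### 8.3 Rounding against every test

*Proof of Theorem 8.1.* Assume the conclusions of Lemma 8.3. On an active cell $C$, predict $\mu_C$. Since $\pm a(\cdot,\mu_C)$ are groups, the active cells contribute at most $\sum_Ce(C)\le3\alpha$ to any residual. On unfrozen cells of mass zero, predict $0$.

Let $U$ be the union of the frozen cells. The Lipschitz tests have a finite $\alpha$-net in the supremum norm on $\mathcal X_0\times\Lambda$. Theorem 3.2, applied to this net, shows that some mixture $Q$ of bisection trees has $|\operatorname{Res}^U_P(Q;a)|\le5\alpha$ for every Lipschitz test. Give each frozen cell an independent pair $(t,\omega)$, and set $u=u_{c_t,\omega}$ there.

For $v\in\Lambda$, define
$$
\xi_v(x)=\mathbf 1_U(x)\big(\mathbf 1\{u(x)=v\}-Q_x(v)\big)(v-\mu(x)),
$$
so that $\sum_v|\xi_v|\le2$. Using the coupling, we may replace $a(X_*,v)$ by $a(X_0,v)$ at a cost of $2\alpha$. This gives
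$$
|\operatorname{Res}^U_P(u;a)-\operatorname{Res}^U_P(Q;a)|=\Big|\sum_v\mathbb E[a(X_*,v)\xi_v(X_*)]\Big|\le2\alpha+\Xi,
$$
where
$$
\Xi=\mathbb E_{X_0}\sum_v\big|\mathbb E[\xi_v(X_*)\mid X_0]\big|
$$
does not depend on $a$.

Fix $x$, and let $k_C=\Pr[X_*\in C\mid X_0=x]$. Write $\mathbb E[\xi_v(X_*)\mid X_0=x]=\sum_CZ_{C,v}$, with one term for each frozen cell. Over the seeds, the vectors $(Z_{C,v})_v$ are independent and have mean zero, and $\sum_v|Z_{C,v}|\le2k_C$. By Cauchy–Schwarz,
$$
\mathbb E_{\rm seeds}\sum_v\Big|\sum_CZ_{C,v}\Big|\le\Big(|\Lambda|\sum_C4k_C^2\Big)^{1/2}\le\Big(\frac2\alpha\cdot4\alpha^3\Big)^{1/2}\le3\alpha .
$$
So $\Xi\le30\alpha$ with probability at least $0.9$. Every residual of $u$ is then at most $(3+5+2+30)\alpha=40\alpha$ in absolute value.

Finally, the whole tree is $\kappa$-padded, so $P_X(m\le2\rho)\le20\alpha$ with probability at least $0.9$. The failure probabilities sum to at most $0.21$, so some outcome satisfies (1). ∎

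## A Deferred online-to-batch proof

*Proof of Theorem 3.2.* Run exponential weights over $\mathcal A_\pm=\mathcal A\cup(-\mathcal A)$. Given the weights $\pi_t$, let $c_t=\sum_a\pi_t(a)\,a$, which is a Lipschitz test. On the example $(X_t,Y_t)$, give the test $a$ the gain
$$
z_t^a=\mathbf 1\{X_t\in U\}\,\mathbb E_\omega\big[a(X_t,V)(V-Y_t)\big]\in[-1,1],\qquad V=u_{c_t,\omega}(X_t).
$$
Lemma 3.1(1) gives $\sum_a\pi_t(a)z_t^a\le3\alpha$. The regret of exponential weights is at most $\sqrt{2T\log(2|\mathcal A|)}\le\alpha T/2$. Hence $T^{-1}\sum_tz_t^a\le3.5\alpha$ for every $a\in\mathcal A_\pm$.

The test $c_t$ is fixed before $(X_t,Y_t)$ is drawn, so the conditional means of the $z_t^a$ average to $\operatorname{Res}^U_P(Q;a)$. By the Azuma–Hoeffding inequality, this average exceeds $T^{-1}\sum_tz_t^a$ by more than $\alpha/2$ with probability at most $e^{-T\alpha^2/8}\le1/(200|\mathcal A|)$. A union bound over $\mathcal A_\pm$ gives the error bound. The Lipschitz bound is Lemma 3.1(3). ∎

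## B Concentration for the learned partition

We prove the two claims used in Proposition 4.1. Fix $\tau_1,\dots,\tau_R$. Every partition that Algorithm 2 can form is determined by a sequence of at most $R$ groups. There are at most $(|\mathcal G|+1)^R\le e^{RL}$ such candidates, and their list depends on neither sample.

**Validation.** Fix the anchors as well. There are at most $e^{(R+1)L}$ candidate functions $F_\Pi(g;\cdot)$, each with values in $[0,1]$. By the multiplicative Chernoff bounds:

- a function with mean at most $\alpha$ has validation mean above $2\alpha$ with probability at most $e^{-n_1\alpha/3}$;
- a function with mean above $4\alpha$ has validation mean at most $2\alpha$ with probability at most $e^{-n_1\alpha/2}$.

By the choice of $n_1$, the total failure probability is at most $e^{-5}<0.01$.

**Large empty cells.** Fix a candidate partition, and let $\mathcal C$ be its cells of mass greater than $p_0$, so that $|\mathcal C|\le1/p_0$. For $\mathcal S\subseteq\mathcal C$, let $p(\mathcal S)$ be its total mass. The probability that the anchors miss some $\mathcal S$ with $p(\mathcal S)>\alpha$ is at most
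$$
\sum_{\mathcal S:\,p(\mathcal S)>\alpha}e^{-n_0p(\mathcal S)}\le e^{-n_0\alpha/2}\sum_{\mathcal S\subseteq\mathcal C}e^{-n_0p(\mathcal S)/2}\le e^{-n_0\alpha/2}\big(1+e^{-n_0p_0/2}\big)^{1/p_0}\le e^{1-n_0\alpha/2}.
$$
The last step uses $n_0p_0\ge C_0J\ge2\log(1/p_0)$. Now $n_0\alpha\ge C_0LJ/\alpha$, whereas $R=O((J+\log C_0)/\alpha)$. For large $C_0$ we therefore have $n_0\alpha/2\ge RL+6$. A union bound over the candidates gives failure probability at most $e^{-5}<0.01$. ∎
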